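# Asymmetric $k$-center Lotteries: Approximation Independent of the Number of Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric $k$-center has a 2-approximation, whereas asymmetric $k$-center has approximation threshold $\Theta(\log^* n)$. Balcan, Haghtalab and White showed that this gap closes on perturbation resilient instances. We show that the dependence on $n$ disappears on *every* instance if the centers are drawn from a lottery and service is measured point by point. As in $k$-center, every point may be a center, all points have the same target, and no outcome has more than $k$ centers. Our ratios compare with the best lottery.

- If each point must be covered with probability $1-\delta$, the optimal radius can be approximated within $\log^*(1/\delta)+O(1)$, with no loss in $\delta$.
- For integer $p\ge1$, the largest $L_p$ norm of a point's distance can be approximated within $\log^* p+O(1)$.
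- The largest expected distance can be approximated within $2+\varepsilon$, for every fixed $\varepsilon>0$.

The first two ratios are optimal up to an absolute additive constant, for every fixed $\delta$ and $p$, unless NP = RP.

## 1 Introduction

A city has $k$ fire engines and wants every site to be reachable quickly from one of them. Given a set $S$ of $n$ sites with travel times $d$, the $k$-center problem asks for
$$r^*=\min_{X\subseteq S,\ |X|\le k}\ \max_{v\in S}d(X,v),\qquad d(X,v)=\min_{x\in X}d(x,v).$$
One-way streets and hills make travel times asymmetric, leaving only the directed triangle inequality.

The two versions differ sharply in the worst case. Farthest-first traversal is a 2-approximation for symmetric distances [13]. For asymmetric distances the best ratio is $O(\log^* k)$ [1, 23], and $\log^* n-O(1)$ is impossible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$ [10].

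Balcan, Haghtalab and White [4] asked whether this penalty is confined to contrived instances. They proved that both versions can be solved exactly when the optimal clustering survives every factor-2 perturbation of the distances. They also observed that this assumption is interesting only in a narrow range of parameters.

We show that on every instance the penalty can be confined to a few *points*, and that no point needs to bear it often. Suppose the engines are repositioned each day by drawing from a fixed distribution, called a *lottery*. A site may then ask to be reached within a given time on 99% of days, or to have a small average response time. We approximate both objectives within constant factors.

### 1.1 Our results and techniques

A *$k$-lottery* is a random set $X\subseteq S$ with $|X|\le k$ in every outcome. Define
$$r^*_\delta=\min\{R:\ \text{some $k$-lottery has }\Pr[d(X,v)>R]\le\delta\text{ for all }v\},$$
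$$z^*_p=\min_{k\text{-lotteries}}\ \max_{v\in S}\ \big(\mathbb E\,d(X,v)^p\big)^{1/p}.$$
Both are at most $r^*$. They recover $r^*$ when $\delta<1/n$ and as $p\to\infty$, respectively.

They can also be much smaller than $r^*$. If the points form $k+1$ tight groups that are far apart, then $r^*/r^*_\delta$ is unbounded for $\delta=1/(k+1)$. So a $k$-center approximation gives no bounded ratio for $r^*_\delta$. For $z_p^*$ it gives $O(n^{1/p}\log^*k)$, because $r^*\le n^{1/p}z^*_p$.

| Objective | Ratio proved here | Lower bound |
|---|---|---|
| Radius $r^*_\delta$ | $\log^*(1/\delta)+O(1)$, Theorem 3.1 | $\log^*(1/\delta)-O(1)$, Theorem 6.1 |
| Moment $z^*_p$ | $\log^*p+O(1)$, Theorem 4.1 | $\log^*p-O(1)$, Theorem 6.1 |
| Mean $z^*_1$ | $2+\varepsilon$, Theorem 5.1 | $1+1/e$, from [17] |

**Chance constraints and moments.** The algorithm of [4] starts from the points that behave symmetrically at scale $r^*$. Stability forces every optimal center to be such a point. We define a fractional version of this set and prove a dichotomy that needs no stability: every point is either near the set, or can be reached from a large mass of fractional centers.

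Points of the second kind are served by recursive sampling, using only a quarter of the mass available to them. The symmetric part may still need more centers than we can afford, since the best lottery may leave points uncovered in every outcome. We use the saved mass to control how often symmetric centers close and how far away their replacements are.

The same construction gives one lottery whose radius is always at most $(\log^*k+O(1))r^*$, and in which each point exceeds $(j+O(1))r^*$ with probability at most the reciprocal of a tower of $j$ twos (Theorem 3.7).

**Expected distance.** By duality, $z_1^*$ is the largest optimal $k$-median cost over all demand distributions. Asymmetric $k$-median is inapproximable for a given demand. We show that local search nevertheless finds, for each demand, a solution of cost at most $(2+\varepsilon)z_1^*$. This also gives a single random ordering of the points whose prefixes are $(8+\varepsilon)$-approximate for all $k$ (Corollary 5.3).

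**Lower bounds.** We show that the tower-type tail is necessary, already for constant $\delta$ and $p$.

The additive constants in Sections 3 and 4 are large and have not been optimized. We do not know whether the factor 2 in Section 5 is optimal.

### 1.2 Related work

**Perturbation resilience.** The notion is due to Bilu and Linial [5]. Factor 2 is the threshold for both versions of $k$-center unless NP = RP [4]. Chekuri and Gupta [8] showed that the standard relaxation is integral at this threshold.

**Asymmetric $k$-center.** Center-capturing vertices and recursive covering are due to Panigrahy and Vishwanathan [23], and Archer [1] developed an LP version. Our sampler is a randomized form of their recursion, and Theorem 3.7 is the result closest to theirs. Those algorithms compare with a solution that covers every point, which Theorems 3.1 and 4.1 cannot assume. Our lower bound uses the layered construction of Chuzhoy et al. [10], with control on the fraction of badly served points. Gørtz and Wirth [14] showed that the asymmetric supplier and priority variants are inapproximable. This is why we keep common targets and allow every point as a center.

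**Lotteries.** The chance-constrained and expected-distance objectives were studied for symmetric distances by Harris et al. [17, 18]. With symmetric distances, $r^*_\delta$ has a 2-approximation [17]. The same paper converts $k$-median approximations into expected-distance lotteries, so the recent ratio $1+2/e+\varepsilon$ for metric $k$-median [22] carries over. We know of no earlier ratio independent of $n$ for these objectives with asymmetric distances.

The conversion in [17] does not help in the asymmetric case. Given a set system, let the distance from each set to its elements be 1, let all other distances be a huge number $M$, and spread the demand over the elements. The $k$-median cost is at most 1 if $k$ sets cover the elements, and at least $M/n$ otherwise.

## 2 Preliminaries and basic properties

Distances are rational, satisfy $d(u,v)=0$ exactly when $u=v$, and obey $d(u,w)\le d(u,v)+d(v,w)$. We assume $1\le k<n$ and set $d(\emptyset,v)=\infty$. Adding centers never hurts, so any outcome can be padded to exactly $k$ points.

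Write $B_r(v)=\{u:d(u,v)\le r\}$ for the set of points that reach $v$ within $r$. For a vector $y$, write $y(U)=\sum_{u\in U}y_u$. If $y_u=\Pr[u\in X]$ for a $k$-lottery $X$, then
$$y(S)\le k,\qquad y(B_r(v))\ge\Pr[d(X,v)\le r].\tag{1}$$

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Let $\log^*x$ be the least $j\ge0$ with $\mathrm{tow}(j)\ge x$. Note that $\mathrm{tow}(j+1)\ge2\,\mathrm{tow}(j)$.

**Fact 2.1 (systematic sampling).** *Given rational $a\in[0,1]^U$, one can efficiently sample a subset of $U$ that contains each $u$ with probability $a_u$ and has size $\lfloor a(U)\rfloor$ or $\lceil a(U)\rceil$.*

To see this, place half-open intervals of lengths $a_u$ end to end, and select those that meet a uniformly random shift of the integers.

## 3 Asymmetric $k$-center under chance constraints

**Theorem 3.1.** *There is an absolute constant $c_0$ and an expected polynomial time algorithm that, given an asymmetric instance and a rational $\delta\in(0,1)$, outputs a set $X$ of at most $k$ centers such that for every $v\in S$,*
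$$\Pr\big[d(X,v)>(\log^*(1/\delta)+c_0)\,r^*_\delta\big]\le\delta .$$

Sections 3.1 and 3.2 apply to any vector $y\ge0$ satisfying
$$y(S)\ge1,\qquad y(B_1(v))\ge\tfrac78\quad\text{for all }v.\tag{2}$$
They will be used again in Section 4.

### 3.1 Properties of the set $A$

Fix $C=1280$, and define
$$K(v)=\{u:\ d(u,v)\le C\text{ and }d(v,u)\le C\},\qquad A=\{v:\ y(K(v))\ge\tfrac34\}.$$

**Lemma 3.2.** *Every point $q$ satisfies $d(A,q)\le C$ or $y(B_C(q))>80$.*

*Proof.* Suppose $y(B_C(q))\le80$. For $\ell=0,\dots,C$, let
$$m_\ell=\min\{y(B_\ell(u)):u\in B_{C-\ell}(q)\}.$$
Since $m_0\ge0$ and $m_C\le80$, some $\ell<C$ has $m_{\ell+1}-m_\ell\le80/C=1/16$. Let $v\in B_{C-\ell-1}(q)$ attain $m_{\ell+1}$, and put $N=B_1(v)$.

Each $u\in N$ lies in $B_{C-\ell}(q)$, so $y(B_\ell(u))\ge m_\ell$. Both $B_\ell(u)$ and $N$ are contained in $B_{\ell+1}(v)$, which has mass $m_{\ell+1}$. Hence
$$y(\{w\in N:d(w,u)>\ell\})\le\tfrac1{16}\qquad\text{for every }u\in N.\tag{3}$$
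Multiply (3) by $y_u$, sum over $u\in N$, and exchange the order of summation. Since $y(N)>0$, some $a\in N$ satisfies
$$y(\{u\in N:d(a,u)>\ell\})\le\tfrac1{16}.$$
Together with (3) for $u=a$, this gives $y(K(a))\ge y(N)-\frac18\ge\frac34$. Thus $a\in A$, and $d(a,q)\le C$. ∎

Let $V\subseteq A$ be a maximal set for which the sets $K(v)$, $v\in V$, are pairwise disjoint. By maximality, $d(V,a)\le2C$ for all $a\in A$. Define
$$F=\{q:d(V,q)>3C\},\qquad\Omega=\{u:d(V,u)>2C\},\qquad T=y(\Omega).$$
We call the points of $F$ *far*. If $V=\emptyset$, then $F=\Omega=S$.

**Fact 3.3.** *If $q$ is far, then $B_C(q)\subseteq\Omega$ and $y(B_C(q))>80$.*

*Proof.* The inclusion follows from the triangle inequality. Since $A\cap\Omega=\emptyset$, it gives $d(A,q)>C$. Now apply Lemma 3.2. ∎

When $r^*=1$, our set $A$ contains the symmetrized set of [4], which consists of the points $v$ that reach all of $B_1(v)$ within distance 1. Under 2-perturbation resilience that set contains every optimal center, so there are no far points.

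If $V\ne\emptyset$, define $\sigma:S\to V$ as follows. For $u\in K(v)$ with $v\in V$, let $\sigma(u)=v$. For all other $u$, let $\sigma(u)$ attain $d(V,u)$. The *cell* of $v$ is $S_v=\sigma^{-1}(v)$, and its *budget* is
$$\mu_v=y(S_v\setminus\Omega)+\tfrac12\,y(S_v\cap\Omega).$$
If $|V|\ge2$, let the *backup point* $b(v)$ minimize $d(u,v)$ over $u\notin S_v$, and put $s_v=d(b(v),v)$. If $V=\{v\}$, put $b(v)=v$ and $s_v=\infty$.

The next fact says that a center with a distant backup point can almost pay for itself.

**Fact 3.4.**

1. $\sum_{v\in V}\mu_v+T/2\le y(S)$.
2. $\mu_v\ge3/4$ *for every $v\in V$.*
3. $\mu_v\ge\min\{1,y(B_s(v))\}$ *whenever $0\le s<s_v-1$.*

*Proof.* Part 1 holds because the cells are disjoint. Part 2 holds because $K(v)\subseteq S_v\setminus\Omega$.

For part 3, note that $B_{s+1}(v)\subseteq S_v$. If $B_s(v)$ avoids $\Omega$, then $\mu_v\ge y(B_s(v))$. Otherwise take $u\in B_s(v)\cap\Omega$. The ball $B_1(u)$ lies in $S_v$. It is disjoint from $K(v)$, since a common point would give $d(v,u)\le C+1\le2C$. Therefore $\mu_v\ge\frac34+\frac12\cdot\frac78>1$. ∎

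Call $Q\subseteq V$ *safe* if $\sigma(b(v))\notin Q$ for every $v\in Q$. Subsets of safe sets are safe. We will close only safe sets, an idea from the $k$-median rounding of Charikar et al. [7].

**Fact 3.5.** *If $|V|\ge2$, then $V$ can be efficiently partitioned into three safe sets.*

*Proof.* Join each $v$ to $\sigma(b(v))$, which differs from $v$. Every subgraph of this graph has at most as many edges as vertices, and so has a vertex of degree at most 2. The graph can therefore be greedily 3-colored. ∎

### 3.2 Serving the far points

Let $h=\log^*n$, let $\lambda_0=1/16$, and let $\lambda_j=\mathrm{tow}(j)$ for $j\ge1$.

> **Algorithm 1: centers for the far points**
>
> 1. If $F=\emptyset$, return $Z=\emptyset$.
> 2. For $j=0,\dots,h$, form $Y_j$ by including each $u\in\Omega$ with probability $\min\{1,\lambda_jy_u\}$. All choices are independent.
> 3. Set $Z_{h+1}=F$. For $j=h,\dots,1$, set
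> $$Z_j=F\cap\Big(Y_j\ \cup\ \{b(\sigma(w)):w\in Y_j\setminus F\}\ \cup\ \{q\in Z_{j+1}:d(Y_j,q)>1\}\Big).$$
> 4. Set $Z=Y_0\cup\{q\in Z_1:d(Y_0,q)>C\}$.
> 5. If $|Z|\le T/4$, return $Z$. Otherwise restart.

Note that $Z\subseteq\Omega$, so $Z$ is disjoint from $V$. Put $D_u=d(Z\cup\{\sigma(u)\},u)$, omitting $\sigma(u)$ if $V=\emptyset$. Then $D_u\le3C$ for $u\notin F$, and $D_u=d(V\cup Z,u)$ for $u\in F$. Define
$$J_q=\min\Big\{d(Z,q),\ \min_{v\in V}\big(d(v,q)+D_{b(v)}\big)\Big\}.$$
Let the *anchor* $a(q)\in Z\cup V$ be a point attaining this minimum, with ties broken in a fixed order. Set $s_a=0$ for $a\in Z$.

For every safe set $Q$,
$$d\big(Z\cup(V\setminus Q),\,q\big)\le\begin{cases}J_q&\text{if }a(q)\notin Q,\\ J_q+s_{a(q)}&\text{if }a(q)\in Q.\end{cases}\tag{4}$$
The first case is immediate. In the second, let $v=a(q)$. Safety keeps $\sigma(b(v))$ open, so an open center reaches $b(v)$ within $D_{b(v)}$. From there we travel to $v$ and then to $q$.

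**Lemma 3.6.** *Algorithm 1 runs in expected polynomial time. Its output satisfies $|Z|\le T/4$, and for every $q\in S$ and every integer $j\ge0$,*
$$\Pr[J_q>6C+j]\le1/\mathrm{tow}(j).$$

*Proof.* If $F=\emptyset$, then $J_q\le d(\sigma(q),q)+D_{b(\sigma(q))}\le6C$. So assume $F\neq\emptyset$, which gives $T>80$ by Fact 3.3. We first analyze one pass, ignoring step 5.

*Size.* For $q\in F$ and $1\le j\le h$, Fact 3.3 and (2) give
$$\Pr[d(Y_j,q)>1]\le e^{-7\lambda_j/8}\le2^{-\lambda_j}=1/\lambda_{j+1}.\tag{5}$$
Each point of $Y_j$ contributes at most one point to $Z_j$ through the first two sets in step 3. Also, $Y_j$ is independent of $Z_{j+1}$. Hence
$$\mathbb E|Z_j|\le\lambda_jT+\mathbb E|Z_{j+1}|/\lambda_{j+1}.$$
Starting from $|Z_{h+1}|\le n\le3\lambda_{h+1}T$, downward induction gives
$$\mathbb E|Z_j|\le(\lambda_j+3)T\le3\lambda_jT\qquad(1\le j\le h).$$
In particular, $\mathbb E|Z_1|\le5T$. By Fact 3.3, a far point $q$ has $d(Y_0,q)>C$ with probability at most $e^{-5}$. Therefore
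$$\mathbb E|Z|\le T/16+5e^{-5}T\le T/8.$$
By Markov's inequality, a pass is accepted with probability at least $1/2$.

*Distances.* Put $Y_{h+1}=\emptyset$. We claim that for $1\le j\le h+1$ and $w\in Y_j\cup Z_j$,
$$D_w\le3C+j-1,\qquad J_w\le6C+j-1.\tag{6}$$
We use induction on $j$, treating $Z_j$ first and then $Y_j\setminus Z_j$.

- If $w\in Z_1$, then $d(Z,w)\le C$, and both bounds hold.
- If $w\in Z_j$ with $j\ge2$, then some $w'\in Y_{j-1}\cup Z_{j-1}$ has $d(w',w)\le1$. Since $w$ is far, $D_w=d(V\cup Z,w)\le D_{w'}+1$. The triangle inequality also gives $J_w\le J_{w'}+1$.
- If $w\in Y_j\setminus Z_j$, then $w\notin F$, so $D_w\le d(\sigma(w),w)\le3C$. The point $b(\sigma(w))$ either is not far or belongs to $Z_j$. In both cases $D_{b(\sigma(w))}\le3C+j-1$, and the bound on $J_w$ follows.

*Tails.* Fix $q$. Let $q'=q$ if $q$ is far, and let $q'=b(\sigma(q))$ otherwise. In the second case $J_q\le3C+D_{q'}$.

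If $q'$ is not far, then $J_q\le6C$. If $q'$ is far, then $q'\in Z_{h+1}$, so (6) gives $J_q\le6C+h$. Moreover, for $1\le j\le h$, (6) gives $J_q\le6C+j$ whenever $d(Y_j,q')\le1$. By (5), for every $j\ge1$,
$$\Pr[J_q>6C+j]\le1/\mathrm{tow}(j+1).$$
Conditioning on acceptance at most doubles this probability, and $2/\mathrm{tow}(j+1)\le1/\mathrm{tow}(j)$. The case $j=0$ is trivial. ∎

### 3.3 The algorithm

Put $\gamma=1-\delta$.

> **Algorithm 2: chance-constrained asymmetric $k$-center**
>
> 1. Find the smallest distance value $R$ for which some $y\ge0$ has $y(S)\le k/\gamma$ and $y(B_R(v))\ge1$ for all $v$. If $R=0$, return a uniformly random $k$-subset. Otherwise rescale so that $R=1$.
> 2. Construct $V$ from $y$. Call $v\in V$ *exposed* if $s_v\le2$. Choose a safe set $Q$ of exposed points that contains at least a third of them. Put $V'=V\setminus Q$.
> 3. Draw $Z$ by Algorithm 1, and put $W=V'\cup Z$.
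> 4. Sample $X\subseteq W$ by Fact 2.1, with probability $\gamma$ on $V'$ and $\min\{1,2\gamma\}$ on $Z$.

*Proof of Theorem 3.1.* The value $r^*_\delta$ is one of the distance values. Dividing the marginals of an optimal lottery by $\gamma$ and using (1) shows that $R\le r^*_\delta$. If $R=0$, then $k\ge\gamma n$, so each point is itself a center with probability at least $\gamma$.

Now let $R=1$, so that (2) holds. Exposed points exist only when $|V|\ge2$, and then Fact 3.5 supplies $Q$.

*Number of centers.* By Fact 3.4, an exposed point has budget at least $3/4$. Any other point of $V$ has budget at least 1, by part 3 with $s=1$. At most two thirds of the exposed points remain in $V'$. Hence
$$|V'|\le\sum_{v\in V}\mu_v\le k/\gamma-T/2.\tag{7}$$
The probabilities in step 4 sum to at most $\gamma|V'|+2\gamma\cdot T/4\le k$. So $|X|\le k$.

*Coverage.* Let $j=\log^*(1/\delta)\ge1$ and $R'=6C+2+j$. Fix a point $q$. The set $V'$ is deterministic. If $d(V',q)\le R'$, then a point of $V'$ within $R'$ of $q$ is kept with probability $\gamma$.

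Suppose instead that $d(V',q)>R'$. By (4), $d(W,q)\le J_q+2$. Lemma 3.6 therefore gives
$$\Pr[d(Z,q)\le R']\ge1-1/\mathrm{tow}(j)\ge\max\{\gamma,\tfrac12\}.$$
Given $Z$, a point attaining $d(Z,q)$ is kept with probability $\min\{1,2\gamma\}$. Since $\max\{\gamma,\frac12\}\cdot\min\{1,2\gamma\}=\gamma$, the theorem holds with $c_0=6C+2$. ∎

When the benchmark is $r^*$, one lottery handles all failure probabilities at once.

**Theorem 3.7.** *For every asymmetric instance, one can sample in expected polynomial time a set $W$ of at most $k$ centers whose radius is always at most $(\log^*k+O(1))\,r^*$, such that for every point $q$ and integer $j\ge0$,*
$$\Pr[d(W,q)>(j+6C+3)\,r^*]\le1/\mathrm{tow}(j).$$

*Proof.* Run steps 1–3 of Algorithm 2 with $\gamma=1$. Then $0<R\le r^*$, and (7) gives $|W|\le k$. After rescaling, $d(W,q)\le J_q+2$.

Call $q$ *bad* if $d(W,q)>6C+2+\log^*(2k)$. By Lemma 3.6, the bad points have expected $y$-mass at most $1/2$. So with probability at least $1/2$ their mass is less than 1. In that case every ball $B_1(q)$ contains a point that is not bad, and $W$ has radius at most $6C+3+\log^*(2k)$.

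Repeat until this happens. The conditioning at most doubles the tail probabilities, which we absorb by shifting $j$ by one. ∎

## 4 Asymmetric $k$-center under moment objectives

A moment objective charges for every outcome. Each center we close must now have a replacement, and a distant replacement may be used only rarely. We write $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$.

**Theorem 4.1.** *Given an asymmetric instance and an integer $p\ge1$, one can sample, in expected time polynomial in the input size and $p$, a set $X$ of at most $k$ centers such that*
$$\|d(X,q)\|_p\le(\log^*p+O(1))\,z_p^*\qquad\text{for every }q.$$
*The additive constant is absolute.*

*Proof.* Minimize $\zeta$ over $x,y\ge0$ subject to $y(S)\le k$ and, for all $u,v$,
$$x_{uv}\le y_u,\qquad\sum_ux_{uv}=1,\qquad\sum_ud(u,v)^px_{uv}\le\zeta.$$
An optimal lottery gives a feasible solution, with $x_{uv}$ the probability that $u$ serves $v$. Hence $z=\zeta^{1/p}\le z^*_p$. Also $z>0$, because $k<n$. By Markov's inequality,
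$$1-y(B_s(v))\le(z/s)^p\qquad\text{for all }v\text{ and }s>0.\tag{8}$$
Choose a rational $R$ with $8\zeta\le R^p\le9\zeta$, and rescale so that $R=1$. Then $z^p\le1/8$, so (2) holds. Construct $V$ and draw $Z$ as in Section 3.

*Closing centers.* Let $\eta_v=(1-\mu_v)^+\le1/4$. If $V=\{v\}$, then Fact 3.4(3) with large $s$ gives $\eta_v=0$. If $|V|\ge2$, then Fact 3.4(3) and (8) give $\eta_v\le(z/s)^p$ for all $0<s<s_v-1$. Hence
$$\eta_v\big((s_v-1)^+\big)^p\le z^p.\tag{9}$$

Put $m=|V|+\lfloor T/4\rfloor-k$. If $m\le0$, take $Q=\emptyset$. Otherwise Fact 3.4(1) gives
$$\eta(V)\ge|V|+T/2-k\ge m>0,$$
so $|V|\ge2$. By Fact 3.5, some safe set $U$ has $\eta(U)\ge m/3$. Independently of $Z$, use Fact 2.1 to draw $Q\subseteq U$ with exactly $m$ points and
$$\Pr[v\in Q]=m\eta_v/\eta(U)\le3\eta_v<1\qquad(v\in U).$$
In either case output $X=Z\cup(V\setminus Q)$. It has at most $k$ points.

*Cost.* Fix $q$. Let $\xi=(s_{a(q)}-1)^+$ if $a(q)\in Q$, and let $\xi=0$ otherwise. By (4),
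$$d(X,q)\le J_q+1+\xi.$$
The anchor $a(q)$ is determined by $Z$, and $Q$ is independent of $Z$. So (9) gives $\mathbb E[\xi^p\mid Z]\le3z^p\le1$.

Let $t=\log^*p$. We have $\mathrm{tow}(t+i)\ge2^{ip}$ for all $i\ge0$. This is clear for $i\le1$, and follows by induction from $2^{ip}\ge(i+1)p$ for $i\ge1$. By Minkowski's inequality and Lemma 3.6,
$$\|J_q\|_p\le6C+t+\sum_{i\ge0}\Pr[J_q>6C+t+i]^{1/p}\le6C+t+2.$$
In the original units,
$$\|d(X,q)\|_p\le(\log^*p+6C+4)\,R.$$
Finally, $R\le9^{1/p}z\le(1+8/p)z_p^*$ and $\log^*p\le p$, which proves the theorem. ∎

## 5 Asymmetric $k$-center under expected distance

For $p=1$, a different algorithm gives a small constant.

**Theorem 5.1.** *For every fixed $\varepsilon\in(0,1]$, a deterministic polynomial time algorithm outputs an explicit $k$-lottery with $\mathbb E\,d(X,v)\le(2+\varepsilon)z^*_1$ for every point $v$ of an asymmetric instance.*

For a probability vector $\omega$ on $S$, let $f(X)=\sum_v\omega_v\,d(X,v)$. For an integer $g\ge1$, call two $k$-sets *neighbors* if each has at most $g+1$ points outside the other.

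The next lemma adapts the multi-swap analyses of [3, 16], which use symmetry to reroute a client to a current center. We instead reroute it to the benchmark center that serves its old center. Every distance is then used in the forward direction.

**Lemma 5.2.** *Let $|X|=k$, and let $x(v)\in X$ attain $d(X,v)$. Suppose that no neighbor of $X$ lowers $f$ by more than $\theta\ge0$. Then every $k$-set $O$ satisfies*
$$f(X)\le f(O)+\Big(1+\frac1g\Big)\sum_v\omega_v\,d(O,x(v))+k\theta .$$

*Proof.* Let $o(v)\in O$ attain $d(O,v)$. A *swap* removes $P\subseteq X$ and adds $P'\subseteq O$, where $|P|=|P'|\le g+1$ and $o(P)\subseteq P'$. If the result has fewer than $k$ points, we pad it with points of $X$. The result is a neighbor of $X$.

Designate any subset of $P'$ as *marked*. The swap changes the distance of $v$ by at most
$$\mathbf 1[o(v)\text{ is marked}]\,\big(d(O,v)-d(X,v)\big)+\mathbf 1[x(v)\in P]\;d(O,x(v)).\tag{10}$$
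Indeed, if $o(v)$ is marked, then $v$ can use it. Otherwise $v$ keeps $x(v)$ if possible. If $x(v)$ is removed, $v$ uses $o(x(v))$, which reaches it within $d(O,x(v))+d(X,v)$.

We now build a weighted family of swaps. For each $c\in o(X)$, let $X_c=\{x\in X:o(x)=c\}$ and $\kappa_c=|X_c|$. Since $|O\setminus o(X)|=\sum_c(\kappa_c-1)$, we can partition $O\setminus o(X)$ into sets $O_c$ of size $\kappa_c-1$.

- If $\kappa_c\le g+1$, swap $X_c$ for $O_c\cup\{c\}$ with weight 1, marking all added points.
- Otherwise, swap a uniformly random $(g+1)$-subset of $X_c$ for $c$ and a uniformly random $g$-subset of $O_c$. Mark those $g$ points, and mark $c$ with probability $g/(\kappa_c-1)$. Give this distribution total weight $(\kappa_c-1)/g$.

Every point of $O$ is marked with total weight exactly 1. Every point of $X$ is removed with total weight at most $1+1/g$. The weights sum to at most $k$.

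Each swap changes $f$ by at least $-\theta$. Multiplying (10) by $\omega_v$ and summing over points and weighted swaps proves the lemma. ∎

*Proof of Theorem 5.1.* Take $g=\lceil4/\varepsilon\rceil$. Given rational $\omega$, start from any $k$-set, and move to a neighbor while some neighbor lowers $f$ by more than $\varepsilon f(X)/(12k)$. This takes polynomial time.

Apply Lemma 5.2 to the final set $X$, and take the expectation over $O$ drawn from an optimal lottery. Each $x(v)$ is a fixed point of $S$, so both $\mathbb E\,d(O,v)$ and $\mathbb E\,d(O,x(v))$ are at most $z^*_1$. Thus
$$f(X)\le\frac{2+\varepsilon/4}{1-\varepsilon/12}\,z_1^*\le(2+\varepsilon/2)\,z^*_1.\tag{11}$$

We convert this into a lottery by the ellipsoid argument of Carr and Vempala [6]. For a target $t$, consider the polytope of probability vectors $\omega$ such that $\sum_v\omega_vd(X,v)\ge t$ for all $k$-sets $X$. Run the ellipsoid method [15] on it. At a query $\omega$ in the simplex, run local search. If the result has $f(X)<t$, return its constraint. Otherwise abandon this target.

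A run that is not abandoned ends with polynomially many sets whose constraints have no common solution in the simplex. By the minimax theorem, some distribution on these sets has $\mathbb E\,d(X,v)<t$ for all $v$. A linear program finds it. By (11), no target $t>(2+\varepsilon/2)z^*_1$ is abandoned.

Let $d_{\min}$ and $d_{\max}$ be the extreme positive distances. In any lottery some point is not a center with probability at least $1/n$, so $d_{\min}/n\le z_1^*\le d_{\max}$. Try targets from $d_{\min}/n$ upward, increasing by factors of $1+\varepsilon/5$. After polynomially many trials a run succeeds, with
$$t\le(1+\varepsilon/5)(2+\varepsilon/2)z_1^*\le(2+\varepsilon)z_1^*.\qquad∎$$

Farthest-first traversal handles all values of $k$ with one ordering. The nesting method of [9, 21] gives an asymmetric counterpart. Write $z_1^*(k)$ for the optimum with $k$ centers.

**Corollary 5.3.** *For every fixed $\varepsilon\in(0,1]$, one can sample in expected polynomial time an ordering of $S$ such that, for all $k$ and $v$, the expected distance from the first $k$ points to $v$ is at most $(8+\varepsilon)z_1^*(k)$.*

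*Proof.* Call the largest expected distance of a lottery its *cost*. For each $k$, compute a $k$-lottery of cost $t_k\le(2+\varepsilon/4)z_1^*(k)$. We may assume that $t_k$ is nonincreasing, with $t_n=0$. Let $k_1=1$, and let $k_{i+1}$ be the least $k$ with $t_k\le t_{k_i}/2$. The sequence ends at some $k_m=n$.

Draw $X_i$ from the lottery for $k_i$, independently for each $i<m$, and put $W_m=S$. For $i=m-1,\dots,1$, form $W_i$ by replacing each $x\in X_i$ with a point attaining $d(W_{i+1},x)$. Then $W_i\subseteq W_{i+1}$ and $|W_i|\le k_i$. Order $S$ so that every $W_i$ is a prefix.

If $x$ attains $d(X_i,v)$, then $d(W_i,v)\le d(W_{i+1},x)+d(X_i,v)$. Since $x$ is independent of $W_{i+1}$, the cost of $W_i$ exceeds that of $W_{i+1}$ by at most $t_{k_i}$. So $W_i$ has cost at most $2t_{k_i}$. This is at most $4t_k$ whenever $k_i\le k<k_{i+1}$. ∎

## 6 Lower bounds

**Theorem 6.1.** *There is an absolute constant $c_1$ with the following property. For every fixed $\delta$, it is NP-hard to approximate $r^*_\delta$ within $\log^*(1/\delta)-c_1$. For every fixed $p$, it is NP-hard to approximate $z_p^*$ within $\log^*p-c_1$. Unless NP = RP, no expected polynomial time algorithm samples a lottery achieving either ratio. These statements apply whenever the ratio is at least 1.*

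We need a hitting set gap in which the number of edges per vertex is bounded independently of the input size. We derive it from the following form of the PCP and parallel repetition theorems [2, 24], applied to Feige's regular formulas [12].

A *label cover* instance is a bipartite graph with a label set on each side. Each edge $e$ carries a map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end.

**Label cover theorem.** *For every fixed $\theta\in(0,1/2]$, 3SAT reduces in polynomial time to label cover instances that are regular on each side, with degrees and label sets of size at most $\theta^{-O(1)}$. Satisfiable formulas give fully satisfiable instances. For unsatisfiable formulas, no labeling satisfies more than a $\theta$ fraction of the edges.*

The following gadget is a simple variant of the long-code reductions in [11, 19].

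**Lemma 6.2.** *There is an absolute integer $e_0\ge1$ such that, for every fixed integer $\Delta\ge2$, 3SAT reduces in polynomial time to hypergraphs on a vertex set $P$ with the following properties. There are exactly $\rho(\Delta)|P|$ hyperedges, all nonempty and possibly repeated, where $\rho(\Delta)=2^{\Delta^{e_0}}$. Moreover:*

1. *If the formula is satisfiable, some $|P|/\Delta$ vertices meet every hyperedge.*
2. *Otherwise, every set of at least $|P|/\Delta$ vertices contains a hyperedge.*

*Proof.* Let $\ell=\lceil\Delta\ln(2\Delta)\rceil$, and take label cover with $\theta=1/(4\Delta\ell^2)$. Let $U$ be its left side and $\Sigma$ its left label set. Put $P=U\times[\Delta]^\Sigma$. For $G\subseteq[\Delta]^\Sigma$, define
$$\mathrm{miss}(G)=\{a\in\Sigma:\ x_a\ne1\text{ for all }x\in G\}.$$
Take edges $e=(u,t)$ and $e'=(u',t)$, possibly equal, and nonempty families $G,G'$ of at most $|\Sigma|$ strings each. Include the hyperedge $(\{u\}\times G)\cup(\{u'\}\times G')$ whenever
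$$\pi_e(\mathrm{miss}(G))\cap\pi_{e'}(\mathrm{miss}(G'))=\emptyset.$$
There are at most $|U|\,\theta^{-O(1)}\Delta^{2|\Sigma|^2}\le\rho(\Delta)|P|$ hyperedges, for a suitable $e_0$. The all-ones string gives at least one. Repeat hyperedges to reach the exact count.

Suppose a labeling $\phi$ satisfies every edge. The set $\{(u,x):x_{\phi(u)}=1\}$ has size $|P|/\Delta$. If it missed a hyperedge, then $\phi(u)\in\mathrm{miss}(G)$ and $\phi(u')\in\mathrm{miss}(G')$. Both labels project to $\phi(t)$, a contradiction.

Conversely, suppose $I\subseteq P$ has size at least $|P|/\Delta$ and contains no hyperedge. Let $I_u=\{x:(u,x)\in I\}$. Call $u$ *dense* if $I_u$ has density at least $1/(2\Delta)$ in $[\Delta]^\Sigma$. At least a $1/(2\Delta)$ fraction of $U$ is dense.

The density of $I_u$ is at most $(1-1/\Delta)^{|\mathrm{miss}(I_u)|}$. So a dense $u$ has $|\mathrm{miss}(I_u)|\le\ell$. Some nonempty subfamily of $I_u$ with at most $|\Sigma|$ strings has the same miss set: take one witness for each label that is not missed, or any one string if all labels are missed.

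Since $I$ contains no hyperedge, any edges $e=(u,t)$ and $e'=(u',t)$ with dense left ends satisfy
$$\pi_e(\mathrm{miss}(I_u))\cap\pi_{e'}(\mathrm{miss}(I_{u'}))\ne\emptyset.$$
Taking $e=e'$ shows that these miss sets are nonempty.

Label each dense $u$ uniformly from $\mathrm{miss}(I_u)$. For each $t$ with a dense neighbor, fix one such edge $e'=(u',t)$, and independently label $t$ uniformly from $\pi_{e'}(\mathrm{miss}(I_{u'}))$. Every edge with a dense left end is satisfied with probability at least $1/\ell^2$. By regularity, some labeling satisfies at least a $1/(2\Delta\ell^2)>\theta$ fraction of the edges. So the formula is satisfiable. ∎

**Lemma 6.3.** *There is an absolute integer $c$ such that, for every fixed integer $L\ge1$, 3SAT reduces in polynomial time to asymmetric $k$-center instances with a designated set of points, such that:*

1. *If the formula is satisfiable, then $r^*\le1$.*
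2. *Otherwise, every set of $k$ centers is at distance $L+1$ from at least a $1/\mathrm{tow}(L+c)$ fraction of the designated points.*

*Proof.* Define $\Pi_1=1$, $\Delta_i=2^{i+3}\Pi_i$ and $\Pi_{i+1}=\rho(\Delta_i)\Pi_i$. Apply Lemma 6.2 to the formula with each of $\Delta_1,\dots,\Delta_L$. Let $N$ be 8 times the product of the resulting vertex counts.

Create a root and layers $P_1,\dots,P_{L+1}$, with $|P_i|=N\Pi_i$. For $i\le L$, tile $P_i$ with disjoint copies of the $i$th hypergraph, and identify their hyperedges with $P_{i+1}$. Add an arc from each vertex to every hyperedge containing it, and from the root to all of $P_1$.

Let $d(u,v)$ be the minimum of $L+1$ and the number of arcs on a shortest path from $u$ to $v$. This satisfies the triangle inequality. Put $k=N/4$, and designate $P_{L+1}$.

If the formula is satisfiable, open the root and a hitting set in every copy. This gives radius 1 and uses at most $1+\sum_iN/2^{i+3}\le1+N/8\le k$ centers.

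Suppose it is unsatisfiable, and let $|X|=k$. Call a point of a layer *unreached* if no path, including a path of length zero, leads to it from a non-root point of $X$. Let $n_i$ count the unreached points in $P_i$. Then $n_1=N-|X\cap P_1|$.

A subset of $P_i$ containing no hyperedge has at most $|P_i|/\Delta_i=N/2^{i+3}$ points. Deleting one vertex from each hyperedge inside the unreached set leaves such a subset. Hence the unreached set contains at least $n_i-N/2^{i+3}$ hyperedges. Each of them is an unreached point of $P_{i+1}$ unless it belongs to $X$. Thus
$$n_{i+1}\ge n_i-N/2^{i+3}-|X\cap P_{i+1}|.$$
It follows that $n_{L+1}\ge N-N/8-N/4\ge N/2$. These points are at distance $L+1$ from $X$, and they form at least a $1/(2\Pi_{L+1})\ge1/\Delta_{L+1}$ fraction of $P_{L+1}$.

It remains to bound $\Delta_{L+1}$. With $e_1=e_0+1$, we have $\Delta_{i+1}=2\rho(\Delta_i)\Delta_i\le2^{\Delta_i^{e_1}}$. The numbers $\tau_i=2e_1\Delta_i^{e_1}$ therefore satisfy $\tau_{i+1}\le2^{\tau_i}$. Since $\tau_1$ is an absolute constant, $\Delta_{L+1}\le\mathrm{tow}(L+c)$ for $c=\log^*\tau_1$. ∎

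*Proof of Theorem 6.1.* Let $x$ be $1/\delta$ or $p$, according to the objective. Put $L=\log^*x-c-1$. Taking $c_1$ large, we may assume $L\ge1$. Let $\beta=1/\mathrm{tow}(L+c)$, so that $\beta>1/x$. Apply Lemma 6.3.

For a satisfiable formula, both optima are at most 1. For an unsatisfiable formula, averaging shows that every lottery has a point $v$ with $\Pr[d(X,v)\ge L+1]\ge\beta$. For the two objectives, respectively, this gives
$$r^*_\delta\ge L+1,\qquad z_p^*\ge(L+1)p^{-1/p}\ge(L+1)\Big(1-\frac{\ln p}p\Big).$$
Both bounds are $\log^*x-O(1)$, which proves NP-hardness.

Now suppose a sampler achieves a ratio below $L+1$ for the first objective, or below $(L+1)p^{-1/p}$ for the second. On a satisfiable formula, each point is then at distance $L+1$ with probability at most $1/x$. For the second objective this uses Markov's inequality.

So with probability at least $1-1/(x\beta)$, a positive constant, less than a $\beta$ fraction of the designated points is at distance $L+1$. This can be checked, and it never happens for an unsatisfiable formula. Truncating and repeating the sampler puts 3SAT in RP. ∎

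## 7 Conclusion

For lotteries, the cost of asymmetry is governed by the reliability demanded rather than by the size of the instance. The approximation thresholds are $\log^*(1/\delta)\pm O(1)$ for chance constraints and $\log^*p\pm O(1)$ for moments, unless NP = RP. The classical $\log^*n$ corresponds to requiring failures so rare that no point fails at all. For expected distance, ratio $2+\varepsilon$ is attainable on every asymmetric instance.

### Open questions

- What is the optimal ratio for expected distance? It lies between $1+1/e$ and 2. Is it the same for symmetric and asymmetric distances?
- Can the additive constant in Theorem 3.1 be made small, say for $\delta=1/10$?

## References

[1] A. Archer. Two $O(\log^*k)$-approximation algorithms for the asymmetric $k$-center problem. IPCO, 2001.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

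[3] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 2004.

[4] M.-F. Balcan, N. Haghtalab, C. White. $k$-center clustering under perturbation resilience. ICALP, 2016; *ACM Trans. Algorithms*, 2020. See also the talk [20].

[5] Y. Bilu, N. Linial. Are stable instances easy? *Combin. Probab. Comput.*, 2012.

[6] R. Carr, S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 2002.

[7] M. Charikar, S. Guha, É. Tardos, D. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *J. Comput. Syst. Sci.*, 2002.

[8] C. Chekuri, S. Gupta. Perturbation resilient clustering for $k$-center and related problems via LP relaxations. APPROX, 2018.

[9] M. Chrobak, C. Kenyon, J. Noga, N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.

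[10] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, J. Naor. Asymmetric $k$-center is $\log^*n$-hard to approximate. *J. ACM*, 2005.

[11] I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005.

[12] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.

[13] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 1985.

[14] I. L. Gørtz, A. Wirth. Asymmetry in $k$-center variants. *Theoret. Comput. Sci.*, 2006.

[15] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv preprint, 2008.

[17] D. Harris, S. Li, T. Pensyl, A. Srinivasan, K. Trinh. Approximation algorithms for stochastic clustering. NeurIPS, 2018; arXiv:1809.02271.

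[18] D. Harris, T. Pensyl, A. Srinivasan, K. Trinh. Fairness in resource allocation and slowed-down dependent rounding, arXiv:1704.06528; A lottery model for center-type problems with outliers, arXiv:1710.00287.

[19] J. Holmerin. Vertex cover on 4-regular hyper-graphs is hard to approximate within $2-\varepsilon$. STOC, 2002.

[20] C. White. Symmetric and asymmetric $k$-center clustering under stability. Talk slides, joint work with M.-F. Balcan and N. Haghtalab.

[21] G. Lin, C. Nagarajan, R. Rajaraman, D. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 2010.

[22] OpenAI. The approximation threshold for metric $k$-median. Preprint, September 2026.

[23] R. Panigrahy, S. Vishwanathan. An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. *J. Algorithms*, 1998.

[24] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
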